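\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\step}[2]{\smallskip\noindent\underline{\textbf{Step #1:} #2.}\ }

\title[A stability boundary of positive measure]{Stability of discrete-time Hawkes processes with inhibition: a boundary of positive measure for large memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

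\begin{document}

\begin{abstract}
We consider the discrete-time Hawkes process with inhibition, in which $\tilde X_t$ is, given the past, Poisson distributed with mean
\[
(\lambda+a_1\tilde X_{t-1}+\dots+a_p\tilde X_{t-p})_+ .
\]
Costa, Maillard and Muraro characterized its stability for $p=2$, up to a curve of boundary cases, and began the search for a general condition. We show that for every memory $p\ge10^6$ the boundary cases have positive Lebesgue measure. More precisely, we construct an open box of coefficients in $\R^p$ such that, for every $\lambda>0$, the process is transient on an open dense subset of the box and geometrically ergodic on at least $99\%$ of its volume. For such $p$, neither an open condition nor a semialgebraic one can characterize stability, even up to a null set. On a set of stable coefficients of positive measure, no statistical test of transience has power greater than its level.
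\end{abstract}

\maketitle

\section{Introduction}

A Hawkes process \cite{Hawkes} is a point process whose past events modify its current intensity. When every event is excitatory, stability is governed by one number, the total mass of the interaction kernel. When events may also inhibit, the classical sufficient conditions involve the absolute value of the kernel \cite{BM} or its positive part \cite{CGMT}. They do not capture the stabilizing effect of inhibition, which has been established in particular models such as \cite{RL}.

To find out what a necessary and sufficient condition could look like, Costa, Maillard and Muraro \cite{CMM2,CMM3} studied the following model. Given a memory $p\ge1$, a \emph{kernel} $a=(a_1,\dots,a_p)\in\R^p$ and $\lambda>0$, conditionally on the past,
\begin{equation}\label{eq:model}
\tilde X_t\sim\mathcal P\Big(\big(\lambda+a_1\tilde X_{t-1}+\dots+a_p\tilde X_{t-p}\big)_+\Big),\qquad t\ge1,
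\end{equation}
where $\mathcal P(m)$ is the Poisson law with mean $m$. For $p=2$, an explicit curve separates the ergodic kernels from the transient ones \cite{CMM2}. For $p=3$, a sufficient condition involves the discriminant of the characteristic polynomial \cite{CMM3}. One may therefore hope for a similar picture for every $p$: an open stable region, an open unstable region, and a negligible set of critical kernels between them.

Baeumer and Kresin \cite{BK} recently proved that stationarity is undecidable for multitype continuous-time Hawkes processes, when the input is the number of types and a rational interaction matrix. This rules out an algorithm that answers correctly on every input. It leaves room for a phase diagram of the above kind, since the rational inputs form a null set and an open condition need not be decidable.

In this paper, we prove that no such phase diagram exists for \eqref{eq:model} when $p\ge10^6$. There is an open box of kernels, in which all $p$ coefficients vary freely, where the transient kernels contain an open dense set while the geometrically ergodic kernels occupy most of the volume. A kernel drawn uniformly from this box is stable with high probability, and yet an arbitrarily small perturbation makes it robustly unstable.

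Section~\ref{sec:results} states the results and explains the mechanism. The box is constructed in Section~\ref{sec:box}. Recurrence is proved in Section~\ref{sec:rec} and transience in Section~\ref{sec:trans}. Two technical lemmas are proved in the Appendix.

\section{Main results}\label{sec:results}

\subsection{The general setting}

We work with the Markov chain $X_t=(\tilde X_t,\dots,\tilde X_{t-p+1})$ on $\N^p$, and write $|\cdot|$ for the supremum norm. A Poisson variable always vanishes with positive probability. Hence the state $\mathbf 0$ can be reached from every state in $p$ steps, the chain is irreducible and aperiodic in the sense of \cite{MT}, and finite sets are small.

The chain is \emph{geometrically ergodic} if it has a stationary law $\pi$ and, from every initial state, the law of $X_t$ converges to $\pi$ exponentially fast in total variation. It is \emph{transient} if $|X_t|\to\infty$ almost surely from every initial state. The \emph{stability region} $\mathcal S=\mathcal S(p,\lambda)$ is the set of kernels for which a stationary law exists.

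\subsubsection*{Existing results}
For every $p$, the condition $\sum_i(a_i)_+<1$ implies geometric ergodicity \cite{CMM3}. For $p=3$, so does the condition that $a_2$, $a_3$ and the discriminant of $X^3-a_1X^2-a_2X-a_3$ are all negative \cite{CMM3}. For $p=2$, there is an explicit continuous function $b_*$ such that the chain is geometrically ergodic if $a_2<b_*(a_1)$ and transient if $a_2>b_*(a_1)$ \cite{CMM2}. Each of these conditions defines an open semialgebraic set.

\subsection{Recurrence and transience in the same box}

\begin{thm}\label{thm:main}
Let $p\ge10^6$, $q\ge1$ and $\theta\in(0,1)$. There exist a nonempty bounded open box $U\subset\R^p$ and Borel sets $\mathcal G,\mathcal O\subset U$ such that the following holds for every $\lambda>0$.
\begin{enumerate}[label=(\roman*)]
\item We have $\Leb(\mathcal G)\ge\theta\Leb(U)$. For every $a\in\mathcal G$, the chain is geometrically ergodic and its stationary law has a finite moment of order $q$.
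\item The set $\mathcal O$ is open and dense in $U$. For every $a\in\mathcal O$, the chain is transient.
\end{enumerate}
\end{thm}

\subsection{Consequences for a general condition}

\begin{cor}\label{cor}
Let $p\ge10^6$ and $\lambda>0$, and let $\mathcal G$ be given by Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item The set $\mathcal S\cap\partial\mathcal S$ contains $\mathcal G$. In particular, $\partial\mathcal S$ has positive Lebesgue measure.
\item No open set, and no set whose boundary is Lebesgue-null, coincides with $\mathcal S$ up to a null set. In particular, no semialgebraic set does.
\item Fix an initial state, and consider a procedure that observes the process and may declare it stable after finitely many steps. If it does so with probability at most $\beta$ for every transient kernel, then it does so with probability at most $\beta$ for every kernel in $\mathcal G$.
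\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from $\mathcal G\subset\mathcal S\cap\overline{\mathcal O}$. Suppose that an open set $E$ coincides with $\mathcal S$ up to a null set. Then $E\cap\mathcal O$ is open and null, hence empty. By density $E\cap U=\emptyset$, so $\mathcal G\subset\mathcal S\setminus E$, a contradiction. A set with null boundary may be replaced by its interior, and (b) follows. For (c), the probability of a declaration before a given time is continuous in $a$, by Scheff\'e's lemma. It is at most $\beta$ on $\mathcal O$, hence on $U$.
\end{proof}

The same proof applies if stability is taken to mean geometric ergodicity, or the existence of a stationary law with finite mean.

\subsection{The mechanism and open questions}

For our kernels, a large state either shrinks or organizes itself into rounds of fixed length. Each round applies a homogeneous piecewise linear map to three numbers $(x,y,z)$. This map has narrow branches on which the size doubles, and other branches on which it drops sharply. The narrow branches strongly expand the ratio $x/z$. They therefore amplify the Poisson noise until it pushes the process into the dissipative branches. This is the reason for recurrence.

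One branch acts, in projective coordinates, as a projection from a point. It cancels the expansion whenever the expanded line passes through that point. Near-cancellations can be excluded at a small cost in Lebesgue measure. However, an arbitrarily small change of any kernel in $U$ creates an exact cancellation along a long periodic orbit on which the size grows. This orbit attracts nearby directions, and the process becomes transient.

Several ideas come from smooth dynamics. The dense creation of attracting orbits follows Newhouse \cite{Newhouse}, whose gap argument we adapt in Lemma~\ref{lem:gap}. The covering argument in Lemma~\ref{lem:critical} is that of the blenders of Bonatti and D\'iaz \cite{BD}. The parameter exclusion is in the spirit of Tedeschini-Lalli and Yorke \cite{TY}. A similar contrast between measure and topology is known in the quadratic family \cite{Jakobson,GS,Lyubich}, and Simpson \cite{Simpson} studies piecewise linear maps with infinitely many attractors at special parameters. A clocked ReLU dynamics whose growth reduces the relative Poisson noise is also used in \cite{BK}. No result of these papers is needed in our proofs.

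The bound $10^6$ is not optimized, and the box $U$ is extremely thin. We do not know the smallest memory for which Theorem~\ref{thm:main} holds, nor whether it has an analogue in continuous time.

\section{Construction of the box}\label{sec:box}

Set $\eta=10^{-200}$ and $\alpha=10^{-4}\eta$. We first choose a large integer $N$, depending only on $q$ and $\theta$. We then choose constants $\Gamma,\varepsilon,M$, and finally a small $\delta>0$. \emph{Absolute} constants depend on none of these choices. Constants in $O(\cdot)$, and those denoted by $C$, may depend on the kernel, on $\lambda$ and on $q$.

\subsection{A piecewise linear map}

For $P=(x,y,z)$ with $z>0$, put $\xi=x/z$ and $u=y/z$. Define nodes $\xi_j$ and values $r_j$ by
\[
\begin{array}{c|ccccccccc}
j&0&1&2&3&4&5,\dots,16&17&18&19\\ \hline
\xi_j&0&3&3+\frac1N&4&5&6+\frac{j-6}N&7&11&13\\[2pt]
r_j&1&\frac{21}2&\frac{21}2&9&1&5-4(-1)^j&4-\frac3{N^2}&12+\frac1{N^2}&8-\frac1{N^2}
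\end{array}
\]
We call $[\xi_j,\xi_{j+1}]$ the \emph{strip} $j$. Let $g_j=2$ for $6\le j\le15$, let $g_2=2\eta$, and let $g_j=\eta$ otherwise. For a parameter $|\sigma|\le\alpha/10$, put
\[
f_j=r_jg_j-3\alpha\mathbf 1_{j\in\{1,2\}}+\sigma(4-\xi_j)_+ .
\]
Label the strips $7,9,11,13$ by the four pairs $(b,v)\in\{1,2\}\times\{\pm\frac1{100}\}$. At both endpoints $\xi_i$ of the strip labelled $(b,v)$, put $e_i=b+2v(r_i-5)$. Put $e_i=-9$ at all other nodes. Let $f,e,g$ interpolate these values affinely on each strip, and be constant on $[13,\infty)$. For $x,y\ge0$ and $z>0$, define
\[
F^\sigma(x,y,z)=\Big(zf(\xi)+\alpha\hat y,\ \big(ze(\xi)+\tfrac32\hat y\big)_+,\ zg(\xi)\Big),\qquad\hat y=\min(y,5z).
\]
The second coordinate vanishes outside the strips $6,\dots,14$, on which $g=2$ and $e\le2.08$. Denoting the image by primes, we thus always have
\begin{equation}\label{eq:image}
0.99\le\xi'\le12.01,\qquad0\le u'\le4.8,\qquad\eta\le z'/z\le2 .
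\end{equation}
In particular, the image lies in the cone
\[
\Omega=\{P:\ z>0,\ \tfrac12\le\xi\le\tfrac{25}2,\ 0\le u\le4.9\}.
\]

We index the linear pieces of $F^\sigma$ on $\Omega$ by $28$ \emph{letters}: $(j,\mathrm{off})$ for $0\le j\le18$, and $(j,\mathrm{on})$ for $6\le j\le14$. The matrix $A^\sigma_\omega$ of a letter $\omega$ is obtained by extending $f,e,g$ affinely from the strip $j$, replacing $\hat y$ by $y$, and replacing the positive part by zero (off) or by the identity (on). We single out the following letters.
\begin{itemize}
\item The \emph{dissipative} letters are those with $j\notin\{5,\dots,15\}$. On their strips, $g\le2\eta$.
\item The four \emph{blender} letters are $(j,\mathrm{on})$ with $j=7,9,11,13$. They act by
\begin{equation}\label{eq:blender}
z'=2z,\quad\xi'=9-8N(\xi-\xi_j)+\tfrac\alpha2u,\quad u'=\big(\tfrac34-\tfrac{\alpha v}2\big)u+\tfrac b2+v(\xi'-5).
\end{equation}
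\item The letter $B=(1,\mathrm{off})$ acts by
\begin{equation}\label{eq:B}
z'=\eta\big(z+N(x-3z)\big),\quad x'=\tfrac{21}2z'+\alpha(y-3z)+\sigma(4z-x),\quad y'=0.
\end{equation}
\item The two \emph{tent} letters are $(17,\mathrm{off})$ and $(18,\mathrm{off})$. On $\{y=0\}$ they give the two branches of
\begin{equation}\label{eq:tent}
\xi'=12+N^{-2}-(2+N^{-2})|\xi-11|.
\end{equation}
\end{itemize}

\subsection{From the map to a kernel}\label{sec:kernel}

\subsubsection*{An inhibitory network}
We compute $F^\sigma$ with $25$ \emph{neurons}. Let
\begin{gather*}
h_0=z,\qquad h_j=(\xi_jh_0-x)_+\quad(1\le j\le19),\\
h_{20}=(5h_0-y)_+,\qquad h_{21}=(250h_0-h_1-\dots-h_{19})_+ .
\end{gather*}
The argument of the last positive part is always positive. Each $\varphi\in\{f,e,g\}$ can be written as $\varphi(13)+\sum_{j=1}^{19}\varphi^{(j)}(\xi_j-\xi)_+$. Therefore, for any $K$,
\[
z\varphi(\xi)=L_\varphi:=(\varphi(13)+250K)h_0-\sum_{j=1}^{19}(K-\varphi^{(j)})h_j-Kh_{21}.
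\]
The coordinates of $F^\sigma(x,y,z)$ are then
\[
h_{22}=\big(L_f+\alpha(5h_0-h_{20})\big)_+,\quad h_{23}=\big(L_e+\tfrac32(5h_0-h_{20})\big)_+,\quad h_{24}=(L_g)_+ .
\]
With $(h^-_{22},h^-_{23},h^-_{24})=(x,y,z)$, all these formulas have the form
\begin{equation}\label{eq:network}
h_j=\Big(\sum_{i<j}W_{ji}h_i+\sum_{i>j,\ i\ge22}W_{ji}h^-_i\Big)_+,\qquad0\le j\le24.
\end{equation}
Fix $K$ large. Then $W_{0,24}=1$, $W_{j0}\ge1$ for $j\ge1$, and all other weights are nonpositive. The parameter $\sigma$ appears only in $W_{22,3}$, which is negative and equals $\sigma$ plus a constant.

\subsubsection*{Time slots}
Let $s_0=0$, let $s_j=3\big(46j+(j^2\bmod23)\big)+1$ for $1\le j\le21$, and let $s_j=4s_{j-1}$ for $j=22,23,24$. Put
\[
S=s_{24}=186304,\qquad T=p+s_{21}+1,\qquad L=T-S.
\]
Since $p\ge10^6$, we have $2S<L\le p$.

The differences $s_j-s_i$, $i<j$, are pairwise distinct. For $1\le i<j\le21$ this is the construction of Erd\H os and Tur\'an \cite{ET}. Differences with $i=0$ equal $1$ modulo $3$, while the others equal $0$ modulo $3$. Differences with $j\ge22$ lie in the disjoint ranges $[3s_{j-1},4s_{j-1}]$, above $s_{21}$.

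A \emph{round} starting at time $t$ computes the neuron $h_j$ in the \emph{slot} $t+s_j$, and the next round starts at $t+T$. The distances at most $p$ between slots are exactly
\[
\ell(j,i)=s_j-s_i\quad(i<j),\qquad\ell(j,i)=T+s_j-s_i\quad(i>j,\ i\ge22).
\]
They are pairwise distinct, and there is one for each weight in \eqref{eq:network}. The other lags in $\{1,\dots,p\}$ are called \emph{free}. Every lag in $(S,L)$ is free, and so is every lag below $S$ that equals $2$ modulo $3$.

\subsubsection*{The box}
Let $\varepsilon_0=1$, $\varepsilon_1=\dots=\varepsilon_{23}=\varepsilon\le1$ and $\varepsilon_{24}=\Gamma\ge1$. Define a kernel $a^\sigma$ by
\[
a^\sigma_{\ell(j,i)}=W_{ji}\,\varepsilon_j/\varepsilon_i,\qquad a^\sigma_\ell=-M\quad\text{for free }\ell .
\]
Let $U$ be the open box of kernels $a$ such that
\[
|a_{\ell(22,3)}-a^0_{\ell(22,3)}|<\alpha/10,\qquad a^0_\ell-\delta<a_\ell<a^0_\ell\quad\text{for all }\ell\ne\ell(22,3).
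\]
For $a\in U$ we write $\sigma=a_{\ell(22,3)}-a^0_{\ell(22,3)}$. The coefficients at the lags $s_1,\dots,s_{24}$ and $L$ are positive, and all others are strictly negative.

The weights $W_{ji}(a)=a_{\ell(j,i)}\varepsilon_i/\varepsilon_j$ define through \eqref{eq:network} a Lipschitz, positively homogeneous map $F_a$. A neuron is \emph{active} if the argument of its positive part is positive. To the letter $(j,\mathrm{on})$ we associate the pattern in which exactly $h_1,\dots,h_j$ are inactive. For $(j,\mathrm{off})$, the neuron $h_{23}$ is inactive as well. Freezing the pattern of a letter $\omega$ in \eqref{eq:network} gives a matrix $A_\omega=A_\omega(a)$. For every $a\in U$, the matrix of an off letter maps $\R^3$ into $\Pi_0=\{y=0\}$.

As $\delta\to0$, we have $A_\omega-A^\sigma_\omega\to0$, and $F_a-F^\sigma\to0$ on compact subsets of $\R_+^2\times(0,\infty)$, uniformly in $a\in U$. We will repeatedly use this to transfer strict inequalities on compact sets from $F^\sigma$ to $F_a$. In particular, for small $\delta$, we have $F_a(\Omega)\subset\Omega$ with $z'\ge\eta z/2$.

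Moreover, the pattern at any $P\in\Omega$ is that of a letter, whose strip is as close to $\xi$ as we wish. Indeed, the thresholds $\xi_j$ are at least $1/N$ apart. For the unperturbed weights, the argument of $h_{23}$ is at most $-3z/2$ outside $(\xi_6,\xi_{15})$, and those of $h_0,h_{19},\dots,h_{22},h_{24}$ are at least a positive multiple of $z$. The same conclusion holds if the computation suffers errors that are sufficiently small relative to $z$.

\subsubsection*{Two special coefficients}
For $\gamma=(\gamma_3,\gamma_4)$, let $a+\gamma$ be the kernel obtained by adding $\gamma_3$ to $a_{\ell(22,3)}$ and $\gamma_4$ to $a_{\ell(22,4)}$. Suppose that $a$ and $a+\gamma$ belong to $U$. For letters with $j\ge4$ the neurons $h_3,h_4$ are inactive, and all letters with $j<4$ are off. Hence
\begin{equation}\label{eq:indep}
\text{the letter at $P\in\Omega$, and the matrices of letters with $j\ge4$, do not depend on $\gamma$.}
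\end{equation}
Furthermore,
\begin{equation}\label{eq:gamma}
A_B(a+\gamma)P=A_B(a)P+\big(\gamma_3H_3(P)+\gamma_4H_4(P)\big)(1,0,\nu).
\end{equation}
Here $\nu=W_{24,22}(a)$, and the linear forms $H_3,H_4$ give the values of $h_3,h_4$ in the pattern $B$. They do not depend on $\gamma$. As $\delta\to0$, we have $\nu\to0$, $H_3\to4z-x$ and $H_4\to5z-x$.

\subsection{Action on planes}

Let $\mathcal C$ be the set of planes through the origin with equation $u=\psi(\xi)$, where $\psi$ is affine and $|\psi|\le100$ on $[2,8]$. We also view them as lines in the $(\xi,u)$-plane, and equip $\mathcal C$ with the uniform distance on $[2,8]$.

Put $[P,Q]=x_Pz_Q-z_Px_Q$. For a matrix $A$ and $\Pi\in\mathcal C$, define $D(A,\Pi)$ by
\[
[AP,AQ]=D(A,\Pi)\,[P,Q]\qquad\text{for all }P,Q\in\Pi .
\]
Recall that the cofactor matrix satisfies $AP\times AQ=\cof(A)(P\times Q)$.

\begin{lemma}\label{lem:planes}
There is an absolute constant $C_0\ge1$ such that, for small $\delta$, the following holds for all $a\in U$, all $\Pi\in\mathcal C$ and all letters $\omega$.
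\begin{enumerate}[label=(\alph*)]
\item The operator norms of $A_\omega$ and $\cof(A_\omega)$ are at most $C_0N$.
\item If $\omega\ne B$, then $|D(A_\omega,\Pi)|\ge\eta^2/4$. If $\omega$ is not dissipative, then $|D(A_\omega,\Pi)|\ge\eta^2N$.
\item If $\omega$ is an on letter, then $\Pi\mapsto A_\omega\Pi$ maps $\mathcal C$ into itself and is $\frac45$-Lipschitz.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:planes}.

\subsection{Legal states and Poisson noise}\label{sec:legal}

\begin{definition}
A state $(\zeta_t,\dots,\zeta_{t-p+1})\in\R_+^p$ is \emph{legal} if it vanishes outside the times $t-S+s_j$, and if the numbers $h_j=\zeta_{t-S+s_j}/\varepsilon_j$ satisfy
\[
(h_{22},h_{23},h_{24})\in\Omega,\qquad h_0\ge h_{24}/3,\qquad\max_jh_j\le300\,h_{24}/\eta .
\]
Its \emph{output} is $(x,y,z)=(h_{22},h_{23},h_{24})$.
\end{definition}

The norm of a legal state lies between $z$ and $300\Gamma z/\eta$.

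For a nonnegative sequence $(\zeta_t)_{t>-p}$, write $\x_t=(\zeta_t,\dots,\zeta_{t-p+1})$ and $I_t=\sum_\ell a_\ell\zeta_{t-\ell}$. We call the sequence a \emph{$\varrho$-trajectory} if, at all times $t\ge1$ under consideration,
\[
|\zeta_t-(I_t)_+|\le\varrho,\qquad\text{and}\qquad\zeta_t=0\ \text{ whenever }I_t<-\varrho .
\]

\begin{lemma}\label{lem:legal}
One can choose $\Gamma,\varepsilon,M$ such that, for small $\delta$ and every $a\in U$, there is $\varrho_0>0$ with the following property. Let $\zeta$ be a $\varrho$-trajectory with $\x_0\ne\mathbf 0$ and $\varrho\le\varrho_0|\x_0|$.
\begin{enumerate}[label=(\alph*)]
\item If $\x_0$ is legal with output $P$, then $\zeta$ vanishes on $[1,T]$ outside the slots $L+s_j$, and $\x_T$ is legal with output $F_a(P)+O(\varrho)$.
\item In all cases, there is $1\le t\le14T$ such that $|\x_t|\le|\x_0|/2$ or $\x_t$ is legal.
\end{enumerate}
\end{lemma}

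The proof is given in Appendix~\ref{app:legal}.

We realize the process as $\tilde X_t=\mathcal N_t\big((\lambda+\sum_\ell a_\ell\tilde X_{t-\ell})_+\big)$, where the $\mathcal N_t$ are independent unit Poisson processes. Let $\mathcal E_R$ be the event that
\begin{equation}\label{eq:regular}
|\mathcal N_t(m')-\mathcal N_t(m)-(m'-m)|\le R^{0.01}(1+m'-m)^{1/2}
\end{equation}
for all $1\le t\le R$ and $0\le m\le m'\le R^2$. Bernstein's inequality for integer $m,m'$, a union bound and monotonicity show that $\P(\mathcal E_R^c)$ decays faster than any power of $R$. For large $R$, on $\mathcal E_R$, the process is an $R^{0.6}$-trajectory as long as $t\le R$ and it stays below $R^{1.1}$.

Finally, a Poisson variable with mean $m$ has $L^k$ norm at most $c_k(1+m)$. By induction, for each $k\ge1$ there is a constant $C(k)$ such that
\begin{equation}\label{eq:crude}
\E_\x\big[|X_t|^k\big]^{1/k}\le C(k)^t(1+|\x|).
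\end{equation}

\section{Recurrence: proof of Theorem~\ref{thm:main}(i)}\label{sec:rec}

\subsection{Lyapunov functions and drift criterion}

We use the following standard criterion \cite[Theorems 15.0.1 and 14.3.7]{MT}.

\begin{prop}\label{prop:drift}
Suppose that $\mathcal W:\N^p\to[1,\infty)$ satisfies $\E_\x\mathcal W(X_1)\le\kappa^{-1}\mathcal W(\x)+C\mathbf 1_{\mathsf C}(\x)$ for all $\x$, where $\kappa>1$ and the set $\mathsf C$ is finite. Then the chain is geometrically ergodic and $\pi(\mathcal W)<\infty$.
\end{prop}

\subsection{The good kernels}

For a word $w=(\omega_1,\dots,\omega_\ell)$ of on letters, with $\ell\ge0$, let $\Pi_w=A_{\omega_\ell}\cdots A_{\omega_1}\Pi_0\in\mathcal C$. Define the relatively closed set
\[
\mathcal G=\big\{a\in U:\ |D(A_B,\Pi_w)|\ge N^{1-(\ell+1)/100}\text{ for all }\ell\ge0\text{ and all such }w\big\}.
\]

\begin{lemma}\label{lem:measure}
For large $N$ and small $\delta$, we have $\Leb(\mathcal G)\ge\theta\Leb(U)$.
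\end{lemma}

\begin{proof}
Fix all coordinates of $a$ except $\sigma$, which ranges over an interval of length $\alpha/5$. By \eqref{eq:indep}, $\Pi_w$ does not depend on $\sigma$. By \eqref{eq:gamma}, $\sigma$ enters $A_B$ through a term of rank one, so $D(A_B,\Pi_w)$ is affine in $\sigma$. For the matrix \eqref{eq:B}, its slope is $-\eta(N+1)$ on every plane of $\mathcal C$. By compactness of $\mathcal C$, for small $\delta$ the slope has modulus at least $\eta N/2$ for all $w$.

There are $9^\ell$ words of length $\ell$. The excluded values of $\sigma$ therefore have measure at most
\[
\frac4\eta\sum_{\ell\ge0}9^\ell N^{-(\ell+1)/100},
\]
which is less than $(1-\theta)\alpha/5$ for large $N$. Fubini's theorem concludes the proof.
\end{proof}

\begin{lemma}\label{lem:expansion}
Let $a\in\mathcal G$ and $A=A_{\omega_n}\cdots A_{\omega_1}$, where at most $n/100$ of the letters are dissipative. Let $\Pi\in\mathcal C$, and assume that $\Pi=\Pi_0$ or that all the letters are on. Then $|D(A,\Pi)|\ge N^{0.97n}$.
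\end{lemma}

\begin{proof}
The successive images of $\Pi$ belong to $\mathcal C$, they equal $\Pi_0$ after each off letter, and $D$ is multiplicative along them. Each occurrence of $B$ acts on $\Pi_w$, where $w$ is the run of on letters just before it. These runs, each taken with its final $B$, are disjoint. Compared with a factor $N$ per letter, the occurrences of $B$ thus cost at most $N^{n/100}$ in total. By Lemma~\ref{lem:planes}(b), the other letters cost at most $(4/\eta^2)^nN^{n/100}$. Hence $|D(A,\Pi)|\ge(\eta^2/4)^nN^{0.98n}$, which suffices for large $N$.
\end{proof}

\subsection{The noise prevents growth}

Fix $a\in\mathcal G$. Start the chain in a legal state with output $P_0=(x_0,y_0,z_0)$, and put
\[
R=z_0,\qquad n=\lceil\log R/\log N\rceil .
\]
All estimates below hold for large $R$. For any constant $c$ depending only on $q$, taking $N$ large ensures that $c^n\le R^{0.001}$. We use this for finitely many such constants.

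On $\mathcal E_R$, Lemma~\ref{lem:legal}(a) shows by induction that $X_{kT}$ is legal for $k\le2n+1$, and that its output $P_k=(x_k,y_k,z_k)$ satisfies $\eta/3\le z_k/z_{k-1}\le3$. Consequently
\begin{equation}\label{eq:sizes}
\min(x_k,z_k)\ge2R^{0.99},\qquad|P_k|\le R^{1.01}.
\end{equation}
By Section~\ref{sec:kernel}, the slots of round $k$ with positive intensity form the pattern of a letter $\omega_k$, and
\begin{equation}\label{eq:step}
P_k=A_{\omega_k}P_{k-1}+O(R^{0.6}).
\end{equation}
If $\omega_k$ is dissipative, then $z_k\le3\eta z_{k-1}$. If it is off, then $y_k=0$.

\begin{prop}\label{prop:key}
For large $R$, we have $\P\big(\mathcal E_R\cap\{z_{2n+1}\ge2^{-n}R\}\big)\le R^{-1/5}$, uniformly in the legal initial state.
\end{prop}

\begin{proof}
\step{1}{Reduction to one word}
If the event occurs and $m$ letters are dissipative, then $2^{-n}\le3^{2n+1}\eta^m$, so $m\le n/100$. Fix a word $(\omega_1,\dots,\omega_{2n+1})$ with at most $n/100$ dissipative letters. Let $E$ be the event that $\mathcal E_R$ holds and that the process follows this word. There are at most $28^{2n+1}\le R^{0.01}$ words, so it suffices to prove $\P(E)\le R^{-0.24}$.

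Let $i$ be the first index in $[1,n+1]$ such that $\omega_i$ is off, and let $i=1$ if there is none. Condition on all the $\mathcal N_t$ with $t\ne iT$. This fixes $x_i$, $y_i$ and the mean of the Poisson variable $\tilde X_{iT}=\Gamma z_i$. We claim that any two realizations of $\mathcal N_{iT}$ for which $E$ occurs give values of $z_i$ at distance less than $R^{1/4}$.

If $E$ can occur, the mean of $\tilde X_{iT}$ is at least $R^{0.99}$ by \eqref{eq:sizes}, so each value has probability at most $R^{-0.495}$. The claim then gives $\P(E)\le(\Gamma R^{1/4}+1)R^{-0.495}\le R^{-0.24}$.

\step{2}{Comparison of two trajectories}
Let $(P_k)$ and $(P'_k)$ come from two such realizations. Put $\Delta_k=P'_{i+k}-P_{i+k}$ and $A_k=A_{\omega_{i+k}}$. Then $\Delta_0=(0,0,d)$. Suppose that $|d|\ge R^{1/4}$, and let $\beta_k=(2C_0N)^k|d|$. We show by induction that, for $1\le k\le n$,
\begin{equation}\label{eq:diff}
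|\Delta_k-A_k\Delta_{k-1}|\le R^{-0.1}\beta_k,\qquad|\Delta_k|\le\beta_k .
\end{equation}
In round $i+k$, the two trajectories have the same active slots, vanish at all other times, and use the same Poisson processes. Apply \eqref{eq:regular} to the active slots in order. In each of them, the difference of the intensities is $O(\beta_{k-1})$, and the difference of the values equals it up to $O(R^{0.01}\beta_{k-1}^{1/2})$. The constant $\lambda$ cancels. Since $\beta_{k-1}^{1/2}\le R^{-1/8}\beta_{k-1}$, this gives the first bound in \eqref{eq:diff}. The second follows from Lemma~\ref{lem:planes}(a).

\step{3}{Growth of the area}
Let $Y_k=P_{i+k}\times\Delta_k=P_{i+k}\times P'_{i+k}$. By \eqref{eq:sizes}, \eqref{eq:step} and \eqref{eq:diff},
\[
Y_k=\cof(A_k)Y_{k-1}+O(R^{0.91}\beta_k).
\]
Put $A=A_n\cdots A_1$. Lemma~\ref{lem:planes}(a) and the bound $\beta_n\le R^{1.005}|d|$ give
\[
Y_n=AP_i\times A\Delta_0+O(nR^{0.91}\beta_n)=AP_i\times A\Delta_0+O(R^{1.92}|d|).
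\]

The plane spanned by $P_i$ and $\Delta_0$ has equation $u=(y_i/x_i)\xi$. It belongs to $\mathcal C$ because $P_i\in\Omega$. Either $\omega_i$ is off and this plane is $\Pi_0$, or the letters $\omega_{i+1},\dots,\omega_{i+n}$ are all on. Lemma~\ref{lem:expansion} therefore applies, and
\[
|AP_i\times A\Delta_0|\ge\big|[AP_i,A\Delta_0]\big|\ge N^{0.97n}x_i|d|\ge R^{1.96}|d| .
\]
On the other hand, $|Y_n|\le2R^{2.02}$ by \eqref{eq:sizes}. Hence $|d|\le4R^{0.06}$, a contradiction. This proves the claim.
\end{proof}

\subsection{Construction of a Lyapunov function}

We obtain a drift over a state-dependent time, as in \cite{MT94}, and convert it into a one-step drift. Let $V(\x)=|\x|^{q+1}$ and $V_0(\x)=1+|\x|^q$. Define $\kappa>1$ by $\kappa^{14T}=5/4$.

For a large legal state $\x$, let $t(\x)=(2n+1)T$, with $R$ and $n$ as above. Then $\kappa^{t(\x)}\le(5/4)^n$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, the event $\mathcal E_R^c$ contributes $o(1)$ to the next two expectations. Using Proposition~\ref{prop:key} in the first one, we get, as $|\x|\to\infty$,
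\begin{align}
\E_\x\big[\kappa^{t(\x)}V(X_{t(\x)})\big]&\le C\big(\tfrac54\big)^n\big(2^{-n}+3^{(2n+1)(q+1)}R^{-1/5}\big)R^{q+1}+o(1)=o(V(\x)),\label{eq:d1}\\
\E_\x\sum_{t=0}^{t(\x)}\kappa^tV_0(X_t)&\le Cn\big(\tfrac54\big)^n3^{(2n+1)q}R^q+o(1)=o(V(\x)).\label{eq:d2}
\end{align}

Now let $\x$ be any large state. Let $\tau'$ be the first time $t\in[1,14T]$ at which $|X_t|\le|\x|/2$ or $X_t$ is legal, with $\tau'=14T$ if there is no such time. By Lemma~\ref{lem:legal}(b), such a time exists on $\mathcal E_{|\x|}$. Put $\tau=\tau'+t(X_{\tau'})$ if $X_{\tau'}$ is legal and $|X_{\tau'}|>|\x|/2$, and put $\tau=\tau'$ otherwise.

By \eqref{eq:crude}, $V(X_{\tau'})/V(\x)$ is bounded in $L^2$. The strong Markov property and \eqref{eq:d1} then give $\E_\x[\kappa^\tau V(X_\tau)]\le\frac54(\frac14+o(1))V(\x)$. Together with \eqref{eq:d2}, this shows that there is a finite set $\mathsf C$ such that
\[
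\E_\x\big[\kappa^\tau V(X_\tau)\big]\le\tfrac12V(\x),\qquad\E_\x\sum_{t=0}^\tau\kappa^tV_0(X_t)\le CV(\x)\qquad(\x\notin\mathsf C).
\]

Let $\tau_{\mathsf C}=\inf\{t\ge0:X_t\in\mathsf C\}$, and define
\[
\mathcal W(\x)=\E_\x\sum_{t=0}^{\tau_{\mathsf C}}\kappa^tV_0(X_t).
\]
Starting from $\x\notin\mathsf C$, iterate the stopping time $\tau$ until it ends in $\mathsf C$. Since $\tau\ge1$, the resulting blocks cover $[0,\tau_{\mathsf C}]$. The block with index $k\ge0$ contributes at most $C2^{-k}V(\x)$. Hence $\mathcal W\le2CV$ outside $\mathsf C$, and $\E_\x\mathcal W(X_1)$ is finite for every $\x$.

For $\x\notin\mathsf C$, the Markov property gives $\mathcal W(\x)=V_0(\x)+\kappa\,\E_\x\mathcal W(X_1)$. Proposition~\ref{prop:drift} therefore applies. Since $\mathcal W\ge V_0$, the moment of order $q$ is finite. With Lemma~\ref{lem:measure}, this proves Theorem~\ref{thm:main}(i).\qed

\section{Transience: proof of Theorem~\ref{thm:main}(ii)}\label{sec:trans}

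\subsection{An open criterion for transience}

Let $\mathcal O$ be the set of $a\in U$ for which there exist $c\in[1,12]$, $r>0$ and $\ell\ge1$ with the following property. For every $P$ in the cone
\[
\mathcal K=\{P\in\Omega:\ |P/z-(c,0,1)|\le r\},
\]
the point $P'=F_a^\ell(P)$ satisfies $|P'/z'-(c,0,1)|<r$ and $z'>2z$. The set $\mathcal O$ is open, since $\mathcal K\cap\{z=1\}$ is compact.

\begin{lemma}\label{lem:escape}
If $a\in\mathcal O$, the chain is transient for every $\lambda>0$.
\end{lemma}

\begin{proof}
Start from a legal state with output in $\mathcal K$ and $z=R$ large. By Lemma~\ref{lem:legal}(a), on $\mathcal E_R$ the state $X_{\ell T}$ is legal, with output in $\mathcal K$ and $z\ge2R$. Since $\P(\mathcal E_R^c)\le1/R$, iteration shows that, with probability at least $1-2/R$, the chain runs through legal rounds forever and never visits $\mathbf 0$.

Such a state can be reached from $\mathbf 0$. Take a large integer $R$ and prescribe
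\[
\tilde X_1=R,\qquad\tilde X_{1+s_{22}}=\lfloor\varepsilon cR\rfloor,\qquad\tilde X_{1+S}=\lfloor\Gamma R\rfloor,
\]
with zeros at the other times up to $1+S$. The three corresponding intensities are positive, because $\lambda$, $W_{22,0}$ and $W_{24,0}$ are positive and $\nu$ is small. This path therefore has positive probability.

It follows that $\mathbf 0$ is almost surely visited finitely often, from any initial state. As $\mathbf 0$ is accessible from every state, the same is true of every finite set.
\end{proof}

It remains to prove that $\mathcal O$ is dense. For the rest of this section, fix an arbitrary $a\in U$.

\subsection{A Cantor set of critical values}

\begin{lemma}\label{lem:critical}
There are an absolute constant $C_1$ and a nonempty compact set $\mathcal V\subset[10.4,10.6]$ such that the following holds for each $c\in\mathcal V$.
\begin{enumerate}[label=(\alph*)]
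\item There are a plane $\Pi\in\mathcal C$ with $A_B\Pi=\R(c,0,1)$, and words $w_n$ of $n$ blender letters, such that $\Pi_{w_n}\to\Pi$.
\item For each $0<d\le1/(C_1N)$, there is $c'\in\mathcal V$ with $d\le|c-c'|\le C_1Nd$.
\end{enumerate}
\end{lemma}

\begin{proof}
We let matrices act projectively on the $(\xi,u)$-plane. Put $\mathcal R=[2,8]\times[\frac52,\frac72]$.

\step{1}{Backward orbits}
By \eqref{eq:B}, $A^\sigma_B$ has rank two, and its null space is the point
\[
\big(3-\tfrac1N,\ 3-\tfrac\sigma\alpha(1+\tfrac1N)\big),
\]
which is interior to $\mathcal R$. The middle row of $A_B$ is zero. For small $\delta$, $A_B$ thus also has rank two, and its null space is a point $Q_0\in\mathcal R$.

Let $(\xi',u')\in\mathcal R$. Choose $b=1$ if $u'\le3$, and $b=2$ otherwise. By \eqref{eq:blender}, for either sign of $v$, the preimage of $(\xi',u')$ under the unperturbed letter $(b,v)$ lies in $[6,7]\times[2.6,3.4]$. For small $\delta$, the perturbed preimage still lies in $\mathcal R$. Every sequence $\mathbf v=(v_1,v_2,\dots)$ with $v_n=\pm\frac1{100}$ therefore determines blender letters $\omega_n=(b_n,v_n)$ and points $Q_n=A_{\omega_n}^{-1}Q_{n-1}\in\mathcal R$.

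\step{2}{Slopes}
The matrix $A_{\omega_n}$ maps the line through $Q_n$ with slope $\varsigma$ to the line through $Q_{n-1}$ with slope $\phi_n(\varsigma)$. The matrix $A_B$ maps the line through $Q_0$ with slope $\varsigma$ to a single point $(\chi(\varsigma),0)$. Both $\phi_n$ and $\chi$ are M\"obius maps. For the unperturbed matrices,
\[
\phi_n(\varsigma)=v_n+\frac{(\frac34-\frac{\alpha v_n}2)\varsigma}{-8N+\frac\alpha2\varsigma},\qquad\chi(\varsigma)=\frac{21}2+\frac{\alpha\varsigma-\sigma}{\eta N}.
\]
Write $\asymp$ for equality up to absolute factors. By compactness of $\mathcal R$, for small $\delta$ we have on $[-1,1]$
\[
|\phi_n-v_n|\le\tfrac1N,\qquad|\phi_n'|\asymp\tfrac1N,\qquad|\chi-\tfrac{21}2|\le\tfrac1{10},\qquad|\chi'|\asymp\tfrac1N .
\]

The limits $\varsigma_n=\lim_m\phi_{n+1}\circ\dots\circ\phi_m(0)$ exist by contraction. Put $c(\mathbf v)=\chi(\varsigma_0)$. This is a continuous function of $\mathbf v$, and we let $\mathcal V$ be its range.

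The line $\Pi^{(n)}$ through $Q_n$ with slope $\varsigma_n$ belongs to $\mathcal C$, and $A_{\omega_1}\cdots A_{\omega_n}\Pi^{(n)}=\Pi^{(0)}$. By Lemma~\ref{lem:planes}(c), the words $w_n=(\omega_n,\dots,\omega_1)$ satisfy $\Pi_{w_n}\to\Pi^{(0)}$. This proves (a).

\step{3}{Points at every scale}
The M\"obius map $\Phi_n=\chi\circ\phi_1\circ\dots\circ\phi_n$ has no pole in $[-1,1]$. On $[-\frac12,\frac12]$, its derivative is therefore within a factor $4$ of $\Phi_n'(0)$. It follows that $|\Phi'_{n+1}(0)|\asymp|\Phi'_n(0)|/N$.

We have $c(\mathbf v)=\Phi_n(\varsigma_n)$. Changing the sign of $v_{n+1}$ leaves $\Phi_n$ unchanged and moves $\varsigma_n$ by an amount between $0.01$ and $0.03$. It thus moves $c(\mathbf v)$ by a distance $d_n\asymp|\Phi_n'(0)|$. We obtain $d_n\to0$, $d_0\ge1/(C_1N)$ and $d_n\le C_1Nd_{n+1}$, with $C_1$ absolute. Taking the last $n$ such that $d_n\ge d$ proves (b).
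\end{proof}

\subsection{Returning to the growing branches}

\begin{lemma}\label{lem:gap}
There is $c_0\in\mathcal V$ such that, for every open interval $J\ni c_0$, there is $k\ge1$ with the following property. For each $\xi\in[6,7]$, there is $c\in J$ such that $F_a^k(c,0,1)$ is a positive multiple of $(\xi,0,1)$, and the first $k$ letters of every point of $\Omega$ near $(c,0,1)$ are tent letters.
\end{lemma}

\begin{proof}
The two tent letters act on the coordinate $\xi$ of $\Pi_0$ by M\"obius maps. By \eqref{eq:tent}, as $\delta\to0$ their inverses $\vartheta_1,\vartheta_2$ converge in $C^2([5,13])$ to
\[
\xi\mapsto10+\frac{\xi-10}{2+N^{-2}}\qquad\text{and}\qquad\xi\mapsto12-\frac{\xi-10}{2+N^{-2}}.
\]
Let $\xi_*$ be the fixed point of $\vartheta_1$ near $10$, and let $I=[\xi_*,\vartheta_2(\xi_*)]$. The intervals $\vartheta_1(I)$ and $\vartheta_2(I)$ lie at the two ends of $I$, inside the open regions where the respective tent letters apply. They are separated by an open interval $G_0$. In the limit $\delta=0$, we have $|G_0|<N^{-2}$ and both intervals have length $N^2|G_0|$.

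Call the images of $I$ under $m$-fold compositions of $\vartheta_1,\vartheta_2$ \emph{cylinders}, and the images of $G_0$ \emph{gaps of generation $m$}. Removing all gaps from $I$ leaves a Cantor set $\Lambda$. The maps $\vartheta_i$ are uniform contractions, and the Lipschitz constants of $\log|\vartheta_i'|$ tend to zero with $\delta$. For small $\delta$, the derivative of any composition thus varies on $I$ by a factor at most $2$. Hence every gap $G$ has length at most $2N^{-2}$, and is flanked by two cylinders of length at least $N^2|G|/4$ that meet only gaps of later generations.

Suppose that $\mathcal V\cap\Lambda=\emptyset$. By compactness, $\mathcal V$ meets only finitely many gaps. Let $G$ be one of the latest generation among them, and let $c\in\mathcal V\cap G$. The two cylinders flanking $G$ do not meet $\mathcal V$. Thus no $c'\in\mathcal V$ satisfies $|G|\le|c-c'|\le N^2|G|/4$. For $N>4C_1$, this contradicts Lemma~\ref{lem:critical}(b). We may therefore choose $c_0\in\mathcal V\cap\Lambda$.

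Given $J\ni c_0$, some composition $\Theta$ of $\vartheta_1,\vartheta_2$ maps $I$ into $J$. It also maps a neighbourhood of $\xi_*$ into $J$, and the intermediate points stay in the open regions of the corresponding letters. For $m\ge1$, the intervals $\vartheta_1^m([6,7])$ lie in $[7.9,10.1]$, and they converge to $\xi_*$. For a fixed large $m$, the choice $c=\Theta(\vartheta_1^m(\xi))$ works for all $\xi\in[6,7]$.
\end{proof}

\subsection{Density of $\mathcal O$}

Take $c_0$ from Lemma~\ref{lem:gap}. Let $\Pi$ and $(w_n)$ be associated with $c_0$ by Lemma~\ref{lem:critical}(a).

\step{1}{The words $w_n$ are realized}
Any curve in $\Omega$ whose $\xi$-range contains $[2,8]$ crosses the central nine tenths of each blender strip. There the letter is the corresponding blender letter, and $z'\ge3z/2$. By \eqref{eq:blender}, the image of this part of the curve is again a curve in $\Omega$ whose $\xi$-range contains $[2,8]$.

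Start from a segment in $\Pi_0$, iterate along $w_n$, and select a point whose final image has $\xi=3+\frac1{2N}$. We obtain $\xi(w_n)\in[6,7]$ such that all points of $\Pi_0$ near $(\xi(w_n),0,1)$ follow the word $w_n$ and then the letter $B$.

\step{2}{Prescribing the critical value}
Let $\Pi'\in\mathcal C$ and $c\in[10,11]$. By \eqref{eq:gamma}, $A_B(a+\gamma)$ maps $\Pi'$ into $\R(c,0,1)$ if and only if
\[
(1,0,-c)\cdot A_B(a)P+(1-c\nu)\big(\gamma_3H_3(P)+\gamma_4H_4(P)\big)=0\qquad\text{for all }P\in\Pi'.
\]
For small $\delta$, we have $c\nu\ne1$, and $H_3,H_4$ restrict to a basis of the dual of $\Pi'$. There is thus a unique solution $\gamma(\Pi',c)$. It depends continuously on $(\Pi',c)$, and $\gamma(\Pi,c_0)=0$.

\step{3}{Closing the orbit}
Let $U'\subset U$ be a neighbourhood of $a$. By Step 2, there are an open interval $J\subset[10,11]$ containing $c_0$ and an integer $n_0$ such that $a+\gamma(\Pi_{w_n},c)\in U'$ for all $c\in J$ and $n\ge n_0$. Let $k$ be given by Lemma~\ref{lem:gap}, and choose $n\ge n_0$ such that
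\[
(\eta/2)^{k+1}(3/2)^n>2 .
\]
Let $c\in J$ be the point given by Lemma~\ref{lem:gap} for $\xi=\xi(w_n)$, and put $a'=a+\gamma(\Pi_{w_n},c)\in U'$.

By \eqref{eq:indep}, replacing $a$ by $a'$ changes neither the letter at any point nor the tent and blender matrices. Let $P\in\Omega$ be close to $(c,0,1)$. After $k$ iterations of $F_{a'}$, it lies in $\Pi_0$, in a direction close to $(\xi(w_n),0,1)$. After $n$ more iterations it lies in $\Pi_{w_n}$, and its letter is $B$. One more iteration sends it to a positive multiple of $(c,0,1)$. Along the way, $z$ has been multiplied by more than $2$. Hence $a'\in\mathcal O$.

Thus $\mathcal O$ is dense in $U$. With Lemma~\ref{lem:escape}, this proves Theorem~\ref{thm:main}(ii).\qed

\appendix

\section{Proof of technical lemmas}

\subsection{Proof of Lemma~\ref{lem:planes}}\label{app:planes}

We prove the statements for $A^\sigma_\omega$, with a margin. They then pass to $A_\omega$ by compactness of $\mathcal C$. Let $j$ be the strip of $\omega$.

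(a) The matrix $A^\sigma_\omega$ is the sum of a matrix with absolutely bounded entries and of the map
\[
P\mapsto\frac{x-\xi_jz}{\xi_{j+1}-\xi_j}\,\big(f_{j+1}-f_j,\ (e_{j+1}-e_j)\mathbf 1_{\mathrm{on}},\ g_{j+1}-g_j\big).
\]
The latter has rank at most one, and its norm is at most an absolute multiple of $N$. The entries and the $2\times2$ minors of the sum are therefore bounded by an absolute multiple of $N$.

(b) Let $\Pi$ have equation $u=\psi(\xi)$. Then $|\psi|\le267$ on $[0,13]$. The image of the point of $\Pi$ above an endpoint $\xi_i$ of the strip has abscissa $\rho_i=(f_i+\alpha\psi(\xi_i))/g_i$, and $|\rho_i-r_i|\le0.03$. Evaluating the bracket on these two points gives
\[
D(A^\sigma_\omega,\Pi)=g_jg_{j+1}\,\frac{\rho_{j+1}-\rho_j}{\xi_{j+1}-\xi_j}.
\]
For $j\ne1$ we have $|\rho_{j+1}-\rho_j|\ge1.4$. All strips have width at most $4$, and those with $5\le j\le15$ have width $1/N$.

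(c) For an on letter, the image line passes through the points $\big(\rho_i,\frac34\psi(\xi_i)+\frac12e_i\big)$, $i=j,j+1$. Their abscissae are near $1$ and $9$, and their ordinates have modulus at most $80$. The image therefore lies in the interior of $\mathcal C$.

If $\psi$ changes by at most $d$ on $[2,8]$, these points move by at most $3d/4$ vertically and $\alpha d/2$ horizontally. Lines in $\mathcal C$ have slope of modulus at most $34$, so the image line moves by at most $0.76\,d$ on $[2,8]$. The action on the compact convex set $\mathcal C$ depends continuously on the matrix in the $C^1$ topology. This gives the constant $\frac45$ for small $\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:legal}}\label{app:legal}

Put $R=|\x_0|$ and $W_*=W_{24,0}\ge1$. Here the $W_{ji}$ are the unperturbed weights. Choose $\Gamma>2(3W_*)^{26}$, and set
\[
\bar A=2+\Gamma W_*+\sum_{j=1}^{23}W_{j0},\qquad\mu=\min\Big\{\frac1{2(3\Gamma W_*)^{26}},\ \frac\eta{900\Gamma}\Big\}.
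\]
Choose $\varepsilon$ and $M$ such that
\[
\varepsilon\bar A^{14T+1}\le\mu/6,\qquad M\mu\ge\bar A^{14T+1}.
\]
We take $\varrho_0<\mu\min\{\frac16,\min_\ell|a_\ell|\}$, and decrease it further below.

Only times $t\le14T$ will be considered. Since $1+\sum_\ell(a_\ell)_+\le\bar A$, we have $\zeta_t\le\bar R:=\bar A^{14T}R$. Call a time $t$ \emph{strong} if $\zeta_t\ge\mu R$.

\step{1}{Strong times enforce the slots}
We prove three facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $t$ is strong, $\ell$ is free and $t+\ell\ge1$, then $\zeta_{t+\ell}=0$.
\item If $t$ and $t+S\ge0$ are strong, then $\zeta$ vanishes on $(t+S,t+T)$.
\item If, in addition, $t+T$ is strong, then $\zeta$ vanishes on $[t+T,t+T+S]$ outside the slots $t+T+s_j$.
\end{enumerate}
For (F1), we have $I_{t+\ell}\le(\bar A-1)\bar R-M\mu R\le-\bar R<-\varrho$. For (F2), since $L>2S$, each time in $(t+S,t+T)$ follows $t$ or $t+S$ by a lag in $(S,L)$, which is free.

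For (F3), consider the times $t+T+r$ with $0<r<S$ and $r\notin\{s_j\}$, by induction on $r$. If $r=s_i+s_j$ for some $i,j\ge1$, then $r$ equals $2$ modulo $3$, so $r$ is free and (F1) applies. Otherwise, going back by a positive-coefficient lag, that is by $L$ or by some $s_j$, leads either into $(t+S,t+T)$ or to an earlier time of the round that is not a slot. There $\zeta$ vanishes. Since $a_r<0$, we get $I_{t+T+r}\le a_r\mu R<-\varrho$.

\step{2}{Proof of (a)}
If $\x_0$ is legal, then $R\le300\Gamma z/\eta$, so every value at least $z/3$ is strong. In particular, the times $-S$ and $0$ are strong, and $\zeta$ vanishes on $(0,L)$ by (F2). The value $\zeta_L$ is then the neuron $h_0$ of \eqref{eq:network} with weights $W_{ji}(a)$, up to an error $\varrho$. It is close to $z$, so $L$ is strong.

By (F3), only the slots $L+s_j$ can be nonzero in $[1,T]$. The values $\zeta_{L+s_j}/\varepsilon_j$ therefore obey \eqref{eq:network} up to errors $O(\varrho)$, and the new output is $F_a(P)+O(\varrho)$. For the unperturbed network we have \eqref{eq:image}, $h_0=z$ and $\max_jh_j\le250z$. These imply the conditions for legality with a margin. Hence $\x_T$ is legal when $\delta$ and $\varrho_0$ are small.

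\step{3}{Proof of (b)}
Suppose that $|\x_{13T}|>R/2$, and choose $t_0\in(12T,13T]$ with $\zeta_{t_0}>R/2$. By the choice of $\varepsilon$ and $\varrho_0$, for $t\ge1$,
\[
\zeta_t\le a_S\zeta_{t-S}+a_L\zeta_{t-L}+\mu R/3,\qquad a_S\le\Gamma W_*,\qquad a_L\le1/\Gamma .
\]
If $t\ge1$ is strong, it follows that $\zeta_t\le3a_\ell\zeta_{t-\ell}$ for some $\ell\in\{S,L\}$. Starting from $t_0$, step backwards along such lags until a nonpositive time is reached.

By the choice of $\mu$, the times reached in the first $26$ steps are strong. Two consecutive steps among them cannot both equal $S$, by (F1) and because $2S$ is free. Each pair of steps thus covers at least $T$, and the procedure stops within $26$ steps. It takes at least $13$ steps, since $t_0>12T$.

Let $n_S$ and $n_L$ count the steps of each kind. The final value is at most $R$, so
\[
\tfrac12\le(3W_*)^{26}\,\Gamma^{\,n_S-n_L}.
\]
The choice of $\Gamma$ forces $n_S\ge n_L$. Since the steps $S$ are isolated, there is at most one pair of consecutive steps $L$. Hence at least six consecutive steps alternate. We obtain strong times
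\[
t,\quad t+S,\quad t+T,\quad t+T+S,\quad t+2T,\qquad\text{with }t+S\ge1\text{ and }t+2T\le13T .
\]

Apply (F2) and (F3) at $t$ and at $t+T$. In $(t+S,t+2T+S]$, only the slots of the rounds starting at $t+T$ and $t+2T$ can be nonzero. The second of these rounds thus performs the computation \eqref{eq:network}, up to errors $O(\varrho)$, on an input $P\in\R_+^3$ with $z\ge\mu R/\Gamma$ and $|P|\le\bar R/\varepsilon$.

The point $P/R$ lies in a compact subset of $\{z>0\}$ that does not depend on $\delta$. The bounds on the unperturbed network used in Step 2 hold for all such inputs. For small $\delta$ and $\varrho_0$, the state at time $t+2T+S\le14T$ is therefore legal.\qed

\begin{thebibliography}{99}

\bibitem{BK} B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.

\bibitem{BD} C. Bonatti and L. J. D\'iaz. Persistent nonhyperbolic transitive diffeomorphisms. \emph{Ann. of Math.} 143 (1996), 357--396.

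\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24 (1996), 1563--1588.

\bibitem{CGMT} M. Costa, C. Graham, L. Marsalle and V. C. Tran. Renewal in Hawkes processes with self-excitation and inhibition. \emph{Adv. Appl. Probab.} 52 (2020), 879--915.

\bibitem{CMM2} M. Costa, P. Maillard and A. Muraro. (Almost) complete characterization of the stability of a discrete-time Hawkes process with inhibition and memory of length two. \emph{J. Appl. Probab.} 61 (2024); arXiv:2305.08498.

\bibitem{CMM3} M. Costa, P. Maillard and A. Muraro. Stability of discrete-time Hawkes process with inhibition: towards a general condition. arXiv:2409.01660, 2024.

\bibitem{ET} P. Erd\H os and P. Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.} 16 (1941), 212--215.

\bibitem{GS} J. Graczyk and G. \'Swiatek. Generic hyperbolicity in the logistic family. \emph{Ann. of Math.} 146 (1997), 1--52.

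\bibitem{Hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58 (1971), 83--90.

\bibitem{Jakobson} M. V. Jakobson. Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. \emph{Comm. Math. Phys.} 81 (1981), 39--88.

\bibitem{Lyubich} M. Lyubich. Dynamics of quadratic polynomials, I--II. \emph{Acta Math.} 178 (1997), 185--297.

\bibitem{MT94} S. P. Meyn and R. L. Tweedie. State-dependent criteria for convergence of Markov chains. \emph{Ann. Appl. Probab.} 4 (1994), 149--168.

\bibitem{MT} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}, second edition. Cambridge University Press, 2009.

\bibitem{Newhouse} S. E. Newhouse. The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms. \emph{Publ. Math. IH\'ES} 50 (1979), 101--151.

\bibitem{RL} M. B. Raad and E. L\"ocherbach. Stability for Hawkes processes with inhibition. \emph{Electron. Commun. Probab.} 25 (2020), paper no. 33.

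\bibitem{Simpson} D. J. W. Simpson. Scaling laws for large numbers of coexisting attracting periodic solutions in the border-collision normal form. arXiv:1403.4678, 2014.

\bibitem{TY} L. Tedeschini-Lalli and J. A. Yorke. How often do simple dynamical processes have infinitely many coexisting sinks? \emph{Comm. Math. Phys.} 106 (1986), 635--657.

\end{thebibliography}

\end{document}
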